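# On the Convergence and Failure of the SQH Method for Differential Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential quadratic Hamiltonian (SQH) scheme for open-loop differential Nash games multiplies its augmentation weight by $\zeta<1$ after a successful update and by $\sigma>1$ after a failed one. Its convergence is shown to depend on whether $1/\zeta$ is an integer power of $\sigma$. For unconstrained linear-quadratic games with a common control weight $\nu$ outside a countable set, the scheme converges from every initial guess, for all but countably many initial weights, if and only if this power condition holds and the game is strongly monotone. If $\log\zeta/\log\sigma$ is irrational, as it is for the published parameters, and the state costs of such a game are proportional, then for a fixed initial weight and small $\nu$ the scheme converges to a non-equilibrium from all initial guesses outside a finite-dimensional affine subspace. With a small change of the acceptance test, the power condition is necessary and sufficient for global convergence in strongly monotone games, also with constraints and $L^1$ costs.

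**Keywords** Sequential quadratic Hamiltonian method · Differential Nash games · Nikaido-Isoda function · Forward-backward splitting

**Mathematics Subject Classification (2020)** 49N70 · 49M05 · 65K10 · 91A23

## 1 Introduction

Successive approximations schemes solve control problems by repeated point-wise optimisation of the Hamiltonian of the Pontryagin maximum principle (PMP). They go back to I. A. Krylov and F. L. Chernous'ko [9], among others, and Y. Sakawa and Y. Shindo [12] stabilised them by a quadratic penalty on the update. In the sequential quadratic Hamiltonian (SQH) method [3, 4], the weight $\epsilon$ of this penalty is adaptive: it is multiplied by $\zeta\in(0,1)$ after a successful update and by $\sigma>1$ otherwise. In optimal control, success means a sufficient decrease of the cost. This occurs whenever $\epsilon$ exceeds a fixed threshold, so $\epsilon$ stays bounded for any $\sigma$ and $\zeta$. For convergence results on related schemes, see [8, 13].

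F. Calà Campana and A. Borzì [5] extended the SQH method to differential Nash games. Since a game has no common cost, they test each update with the Nikaido-Isoda function [10]. Its value must be sufficiently negative, and its modulus must not exceed that of the previous update. They prove that a successful weight can be found at every step, and they report experiments with $\zeta=0.95$ and $\sigma=1.05$. To our knowledge, no theorem on the convergence of the iterates to a Nash equilibrium (NE) is available.

We ask for which pairs $(\sigma,\zeta)$ this scheme finds an equilibrium. The answer is arithmetic. Between two successful updates the weight changes by a factor $\zeta\sigma^n$. For small steps, the modulus of the Nikaido-Isoda function is almost proportional to $1/\epsilon$, so the test forbids every factor below one. If no factor equals one, the weight is forced to grow geometrically, and the iterates stop short of the equilibrium.

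The closest earlier results concern other algorithms. With a fixed large weight, the scheme is forward-backward splitting, whose linear convergence for strongly monotone problems is classical [6]. A. Plakhov and P. Cruz [11] showed that multiplicative step adaptation can make stochastic approximation converge to a point that is not a root. Their criterion is an inequality between the two factors, and the effect is driven by noise. Arithmetic conditions on step factors occur in pattern search [1, 14], where they confine the iterates to a mesh. None of these results covers a test that compares two consecutive updates as in [5].

In Section 2, we formulate the game and the scheme, and derive estimates for one update. In Section 3, we show that without the power condition a large initial weight causes failure from any initial guess that violates the PMP. With this condition, the weight is bounded in strongly monotone games, and a slightly modified scheme converges linearly. Section 4 contains our main results, which concern the unmodified scheme on unconstrained linear-quadratic (LQ) games with a common control weight: a characterisation of global convergence, and failure for small control weights. In Section 5, we apply the latter to the benchmark of [5] and give explicit examples. All statements refer to continuous time and exact arithmetic.

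## 2 PMP Characterization and the SQH Update

We consider the dynamics

$$y'=f_0(t,y)+M_1(t,y)u_1+M_2(t,y)u_2,\qquad y(0)=y_0,$$

and the reduced costs

$$J_i(u)=\Phi_i(u)+\int_0^T\ell_i(t,u_i)\,dt,\qquad \Phi_i(u)=\int_0^T\ell_i^0(t,y)\,dt+g_i(y(T)),\qquad i=1,2.$$

The pair $u=(u_1,u_2)$ belongs to $U=L^2(0,T;\mathbb R^m)^2$, with norm $\|\cdot\|$. It is admissible, $u\in U_{ad}$, if each $u_i$ takes values in a given closed convex set. The functions $\ell_i(t,\cdot)$ are convex. An NE is a point of $U_{ad}$ at which neither player can lower their cost unilaterally.

Let $R(u)=\sum_i\int_0^T\ell_i(t,u_i)\,dt$ on $U_{ad}$, and $R=+\infty$ elsewhere. Let $G=(G_1,G_2)$, where $G_i=\nabla_{u_i}\Phi_i=-M_i^\top p_i$ and $p_i$ is the adjoint variable of player $i$. Throughout, we assume the following.

**(A)** The $\Phi_i$ are twice continuously differentiable near $U_{ad}$. For some $L>0$, we have $\|G'(u)\|\le L$ and $\|G'(u)-G'(v)\|\le L\|u-v\|$ on $U_{ad}$. The function $R$ is lower semicontinuous, and $\partial R(u)\neq\emptyset$ for all $u\in U_{ad}$.

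This holds in all four experiments of [5], which have linear dynamics, quadratic state costs, $L^2$ and $L^1$ action costs, and possibly box constraints. It also allows nonlinear dynamics.

The PMP conditions of the two players read

$$0\in F(u):=G(u)+\partial R(u).$$

We define the residual $r(u)=\operatorname{dist}(0,F(u))$, which vanishes at every NE.

**Definition 1** The game is *strongly monotone* if, for some $\mu>0$,

$$\langle w-w',u-u'\rangle\ge\mu\|u-u'\|^2,\qquad w\in F(u),\ w'\in F(u'). \tag{1}$$

Notice that (1) always holds with $\mu=-L$. In a strongly monotone game, $I+hF$ is onto for $h<1/L$ by the contraction principle. Thus $F$ is maximal monotone by Minty's theorem and has a unique zero $u^*$; see [2]. Each $J_i$ is then convex in $u_i$, so $u^*$ is the unique NE, and $\mu\|u-u^*\|\le r(u)$.

Put $h=1/(2\epsilon)$. The point-wise maximisation of the augmented Hamiltonians in [5] produces the update

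$$T_hu=\operatorname*{arg\,min}_{v}\Big(\langle G(u),v\rangle+R(v)+\frac1{2h}\|v-u\|^2\Big).$$

With $u^+=T_hu$ and $d=u^+-u$, this is equivalent to

$$w^+:=G(u^+)-G(u)-d/h\in F(u^+). \tag{2}$$

The Nikaido-Isoda function is $\psi(u,v)=J_1(u)-J_1(v_1,u_2)+J_2(u)-J_2(u_1,v_2)$, and we write $V(u,h)=-\psi(T_hu,u)$.

**Algorithm 1** (SQH scheme)

1. Choose $u^0\in U_{ad}$, $\sigma>1$, $\zeta\in(0,1)$, $\eta\ge0$, and $\epsilon_{\rm in},\xi,\Psi^0>0$. Set $k=0$, $\epsilon=\epsilon_{\rm in}$ and $V_{-1}=\Psi^0$.
2. With $h=1/(2\epsilon)$, compute $\tau=\|T_hu^k-u^k\|^2$ and $V=V(u^k,h)$.
3. If $\xi\tau\le V$ and $(1+\eta h^2)V\le V_{k-1}$, set $u^{k+1}=T_hu^k$, $V_k=V$, $\epsilon_k=\epsilon$, $h_k=h$, and replace $\epsilon$ by $\zeta\epsilon$ and $k$ by $k+1$. Otherwise, replace $\epsilon$ by $\sigma\epsilon$.
4. Go to 2.

For $\eta=0$, this is the scheme of [5], with $k$ counting successful updates only. There, the current iterate is returned as soon as $\tau<\kappa$, for a tolerance $\kappa>0$. We study the infinite run, which contains the output for every $\kappa$.

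**Lemma 2.1** *Let $u\in U_{ad}$, $h>0$ and $d=T_hu-u$. Then*

$$\frac{r(T_hu)}{1+hL}\le\frac{\|d\|}{h}\le r(u), \tag{3}$$

$$\Big(\frac1h-2L\Big)\|d\|^2\le V(u,h)\le h(1+hL)\,r(u)^2. \tag{4}$$

*Proof* The first inequality in (3) follows from (2). For $w\in F(u)$, monotonicity of $\partial R$ gives $\|d\|^2/h\le-\langle w,d\rangle$, which proves the second.

For any $u,u+d\in U_{ad}$, the fundamental theorem of calculus gives $-\psi(u+d,u)=W(u,d)-Q(u,d)$, where

$$W(u,d)=R(u)-R(u+d)-\int_0^1\langle G(u+sd),d\rangle\,ds,$$

$$Q(u,d)=\sum_{i\ne j}\int_0^1\!\!\int_s^1\big\langle\partial_{u_j}G_i(u_i+sd_i,\,u_j+s'd_j)\,d_j,\,d_i\big\rangle\,ds'\,ds. \tag{5}$$

Hence $|Q(u,d)|\le\frac L2\|d\|^2$. Moreover, $W(u,d)=-\int_0^1\langle w_s,d\rangle\,ds$ for any choice of $w_s\in F(u+sd)$. Therefore, if (1) holds with some real $\mu$, then

$$-\langle w',d\rangle+\frac\mu2\|d\|^2\le W(u,d)\le-\langle w,d\rangle-\frac\mu2\|d\|^2 \tag{6}$$

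for $w\in F(u)$ and $w'\in F(u+d)$. Take $\mu=-L$ and $w'=w^+$. Since $-\langle w^+,d\rangle\ge(1/h-L)\|d\|^2$, we obtain the lower bound in (4). We also obtain $V(u,h)\le r(u)\|d\|+L\|d\|^2$, and (3) completes the proof. □

By (4), all small $h$ pass Step 3 if $V_{k-1}>0$. If $V_{k-1}=0$, then $r(u^k)=0$ and every trial passes. Thus the run is well defined.

## 3 The Role of the Factors $\sigma$ and $\zeta$

After the $k$th update, the scheme tries the weights $c\,\epsilon_k$ in increasing order, with $c$ in the set

$$\Gamma=\{\zeta\sigma^n:\ n=0,1,2,\dots\}.$$

We denote by $\gamma$ the least element of $\Gamma$ that exceeds $1$.

**Definition 2** The pair $(\sigma,\zeta)$ is *resonant* if $1\in\Gamma$, that is, if $1/\zeta$ is an integer power of $\sigma$. A run *freezes* if $\epsilon_{k+1}=\gamma\epsilon_k$ for all large $k$ and $u^k$ converges to a point $u^\infty$ with $r(u^\infty)>0$.

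In a run that freezes, the test $\tau<\kappa$ is met for every $\kappa>0$, although the limit is not an NE.

**Theorem 3.1** *Let $(\sigma,\zeta)$ be non-resonant, $\eta\ge0$ and $r(u^0)>0$. Then the run freezes for all sufficiently large $\epsilon_{\rm in}$, and $u^\infty\to u^0$ as $\epsilon_{\rm in}\to\infty$.*

*Proof* Put $r_0=r(u^0)$. The function $r$ is lower semicontinuous, because $G$ is continuous and the graph of $\partial R$ is sequentially strong-weak closed.

Consider any sequence $v^0=u^0$, $v^{j+1}=T_{t_j}v^j$ with $\sum_jt_j\le S$. By (3), we have $r(v^j)\le e^{LS}r_0$ and $\|v^j-u^0\|\le Se^{LS}r_0$. Lower semicontinuity gives $r(v^j)=r_0(1+o(1))$ as $S\to0$, uniformly in $j$ and in the sequence. Then (3) and (4) give, with the same uniformity,

$$\|v^{j+1}-v^j\|=t_jr_0(1+o(1)),\qquad V(v^j,t_j)=t_jr_0^2(1+o(1)). \tag{7}$$

Take $S=\big(\frac1\zeta+\frac\gamma{\gamma-1}\big)/(2\epsilon_{\rm in})$, and suppose that $h_j=\gamma^{-j}h_0$ for $j\le k$. These steps, followed by any trial $h=h_k/c$ with $c\in\Gamma$ and $c\le\gamma$, have sum at most $S$. By (7), for large $\epsilon_{\rm in}$ such a trial passes the first test of Step 3, and

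$$\frac{(1+\eta h^2)V(u^{k+1},h)}{V_k}=\frac{1+o(1)}{c}.$$

Since $1\notin\Gamma$, every $c<\gamma$ in $\Gamma$ satisfies $c\le\gamma/\sigma<1$ and is rejected, whereas $c=\gamma$ is accepted. By induction, $h_k=\gamma^{-k}h_0$ for all $k$. Hence $u^k$ converges to a point within $Se^{LS}r_0$ of $u^0$, where $r$ is positive if $S$ is small. □

In the resonant case, the scheme is able to repeat its last weight. The next lemma shows that this is successful for small steps, also when $R$ is not differentiable.

**Lemma 3.2** *Let the game be strongly monotone. There is $h_*\in(0,\frac1{4L}]$, depending only on $\mu$, $L$ and $\Psi^0$, such that $h\le h_*$ and $V(u,h)\le\Psi^0$ imply*

$$(1+\mu h/8)\,V(T_hu,h)\le V(u,h).$$

*Proof* Let $h\le1/(4L)$, $u^+=T_hu$, $d=u^+-u$, $d^+=T_hu^+-u^+$ and $\Delta=d^+-d$. Lemma 2.1 gives

$$\|d^+\|\le2\|d\|,\qquad\|d\|^2\le2h\Psi^0,\qquad V(u^+,h)\le2\|d\|^2/h. \tag{8}$$

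Put $b=G(u^+)-G(u)$ and $b^+=G(u^++d^+)-G(u^+)$. We write $b$ and $b^+$ as integrals of $G'$. Corresponding points in these integrals, and in those of (5), are at most $3\|d\|$ apart. Therefore

$$\|b^+-b\|\le L\|\Delta\|+3L\|d\|^2,\qquad|Q(u^+,d^+)-Q(u,d)|\le3L\|d\|\|\Delta\|+3L\|d\|^3.$$

By (2), $w^+=b-d/h\in F(u^+)$ and $b^+-d^+/h\in F(u^++d^+)$. Thus, monotonicity gives

$$\langle\Delta,d^+\rangle/h\le\langle b^+-b,d^+\rangle\le2L\|d\|\|\Delta\|+6L\|d\|^3.$$

Now, we use $w^+$ in the upper bound (6) for $W(u^+,d^+)$ and in the lower bound (6) for $W(u,d)$. We obtain

$$W(u^+,d^+)-W(u,d)+\frac\mu2\|d\|^2\le-\langle w^+,\Delta\rangle=-\frac{\|\Delta\|^2}h+\frac{\langle d^+,\Delta\rangle}h-\langle b,\Delta\rangle.$$

Combining these estimates with $\|b\|\le L\|d\|$, we have

$$\begin{aligned}V(u^+,h)-V(u,h)&\le-\frac\mu2\|d\|^2-\frac{\|\Delta\|^2}h+6L\|d\|\|\Delta\|+9L\|d\|^3\\&\le-\Big(\frac\mu2-9L^2h-9L\sqrt{2h\Psi^0}\Big)\|d\|^2.\end{aligned}$$

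For small $h$ the bracket is at least $\mu/4$, and the last inequality in (8) proves the claim. □

**Theorem 3.3** *Let $(\sigma,\zeta)$ be resonant and the game strongly monotone. Then, in every run:*

*(a) The weights $\epsilon_k$ are bounded. If the test $\tau<\kappa$ is met, the returned point is within $C\sqrt\kappa$ of $u^*$, with $C$ independent of $\kappa$.*

*(b) If $\eta>0$, then $\|u^k-u^*\|\le Cq^k$ for some $C>0$ and $q<1$.*

*Proof* Decrease $h_*$ so that $1/h_*-2L\ge\xi$, $\eta h_*\le\mu/8$ and $\eta h_*^2\le1$. By (4), every $h\le h_*$ passes the first test of Step 3.

If $h_k\le h_*$, the trial $h=h_k$ passes by Lemma 3.2. By resonance it is on the list of trials, so $h_{k+1}\ge h_k$.

If $h_k>h_*$, then (3) and the first test give $r(u^{k+1})^2\le(1/h_*+L)^2V_k/\xi$. By (4), every trial with

$$h\le h_{**}:=\min\Big\{h_*,\ \frac{\xi}{4(1/h_*+L)^2}\Big\}$$

passes, so $h_{k+1}\ge h_{**}/\sigma$.

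Consequently, all trials satisfy $h\ge\underline h:=\min\{h_0,h_{**}/\sigma\}$. For each of them, (3) gives

$$\mu\|T_hu^k-u^*\|\le(1/\underline h+L)\sqrt\tau.$$

This proves (a). For (b), notice that $\xi\|u^{k+1}-u^k\|^2\le V_k\le\Psi^0(1+\eta\underline h^2)^{-k}$. □

Theorems 3.1 and 3.3 show that, for $\eta>0$ and any strongly monotone game with more than one admissible point, the scheme converges to the NE from all initial data if and only if $(\sigma,\zeta)$ is resonant. With constraints, the condition $\eta>0$ cannot be dropped; see Section 5.

## 4 Linear-Quadratic Nash Games

In this section, $\eta=0$, so Algorithm 1 is the scheme of [5]. We assume linear dynamics and convex quadratic $\ell_i^0$ and $g_i$, all with bounded coefficients. There are no constraints, and $\ell_i=\frac\nu2|u_i|^2$ with a common weight $\nu>0$. Then

$$F(u)=Au+G(0),\qquad A=\nu I+\Lambda,$$

and the NE are the zeros of $F$. The operator $\Lambda=(\Lambda_{ij})$ is compact, because the control-to-state map is compact.

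We call $\nu$ *regular* if $\Lambda$ has no complex eigenvalue of modulus $\nu$, and $-\nu$ is not an eigenvalue of $(\Lambda+\Lambda^*)/2$. This excludes a countable set of values. For regular $\nu$, the operator $A$ is invertible and there is a unique NE $u^*$.

**Theorem 4.1** *Let $\nu$ be regular, and fix $\sigma,\zeta,\xi$. The following statements are equivalent.*

*(i) There is a countable set $Z$ such that $u^k\to u^*$ for every $\epsilon_{\rm in}\notin Z$, every $u^0$ and every $\Psi^0$.*

*(ii) The pair $(\sigma,\zeta)$ is resonant and the game is strongly monotone.*

*Under (ii), the set $Z$ can be chosen so that $\|u^k-u^*\|$ decays geometrically in each of these runs.*

The failure in Theorem 3.1 requires a large initial weight. The next theorem shows that a small control weight produces it from any prescribed initial weight.

**Theorem 4.2** *Suppose that $\Phi_i=\alpha_i\Phi$, $i=1,2$, with $\alpha_i>0$, and that $\log\zeta/\log\sigma$ is irrational. Fix $\xi$ and $\epsilon_{\rm in}$. Then there are $\nu_0>0$ and a finite-dimensional subspace $E\subset\operatorname{ran}\Lambda$ such that, for $0<\nu<\nu_0$, the game has a unique NE $u^*$ and the run freezes for every $u^0\notin u^*+E$ and every $\Psi^0$.*

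For the proofs, we put $\omega=2\epsilon=1/h$, $\omega_k=2\epsilon_k$, $F^k=F(u^k)$ and $d^k=u^{k+1}-u^k$. We also define the quadratic form

$$\beta(d)=\langle\Lambda d,d\rangle-\frac12\sum_i\langle\Lambda_{ii}d_i,d_i\rangle,$$

which is weakly sequentially continuous. The update is $d=-F(u)/(\omega+\nu)$. Expanding $J_i$ about $u+d$ gives $\psi(u+d,u)=\langle F(u+d),d\rangle-\frac12\sum_i\langle A_{ii}d_i,d_i\rangle$. Hence

$$V(u,h)=(\omega+\nu/2)\|d\|^2-\beta(d), \tag{9}$$

$$F^{k+1}=\frac{\omega_k-\Lambda}{\omega_k+\nu}F^k,\qquad(\omega_{k+1}+\nu)d^{k+1}=(\omega_k-\Lambda)d^k. \tag{10}$$

Both theorems rest on the fact that the values $V_k$ cannot decrease slowly. In the spirit of LaSalle's invariance principle, slow decrease leads to a *flat orbit*, that is, a sequence $(\omega_n,x_n)$ with

$$(\omega_{n+1}+\nu)x_{n+1}=(\omega_n-\Lambda)x_n,\qquad(\omega_n+\nu/2)\|x_n\|^2-\beta(x_n)=1. \tag{11}$$

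We extend $\Lambda$ and $\beta$ to $U\oplus\mathbb R$ by $\Lambda(x,m)=(\Lambda x,0)$ and $\beta(x,m)=\beta(x)$.

**Lemma 4.3** *Fix $\Lambda,\beta,\sigma,\zeta,\xi$. Consider a sequence of runs with control weights $\nu_j\to\nu\ge0$ and a common bound $\omega_k\le\bar\omega$. Suppose that in the $j$th run*

$$V_{k_j+j}>(1-1/j)\,V_{k_j-j}\quad\text{for some }k_j\ge j.$$

*Then there is a bounded flat orbit $(\omega_n,x_n)_{n\in\mathbb Z}$ in $[0,\bar\omega]\times(U\oplus\mathbb R)$. Each $\omega_n$ is the limit of the weights with index $k_j+n$, along a subsequence independent of $n$.*

*Proof* For fixed $n$, we have $V_{k_j+n}/V_{k_j}\to1$. By the first test of Step 3, the vectors $a_{j,n}=d^{k_j+n}/\sqrt{V_{k_j}}$ of the $j$th run satisfy $\limsup_j\|a_{j,n}\|^2\le1/\xi$. Along a diagonal subsequence, the weights converge to $\omega_n$, the vectors $a_{j,n}$ converge weakly to some $a_n$, and $\|a_{j,n}-a_n\|\to m_n$.

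Since $\Lambda$ is compact, (10) gives $(\omega_{n+1}+\nu)a_{n+1}=(\omega_n-\Lambda)a_n$ and $(\omega_{n+1}+\nu)m_{n+1}=\omega_nm_n$. Moreover, $\|a_{j,n}\|^2\to\|a_n\|^2+m_n^2$ and $\beta(a_{j,n})\to\beta(a_n)$. By (9), $x_n=(a_n,m_n)$ satisfies (11). □

**Lemma 4.4** *Let $\Lambda$ be a linear map and $\beta$ a quadratic form on a finite-dimensional Euclidean space, and let $\mathcal I\subset(0,\infty)$ be a compact interval. Consider the flat orbits $(\omega_n,x_n)_{n\ge0}$ with $\omega_n\in\mathcal I$ and $\omega_{n+1}/\omega_n\in\Gamma$.*

*(a) If $\nu\ge0$ and $\nu I+\Lambda$ has a positive definite symmetric part, only finitely many numbers occur as $\omega_0$.*

*(b) If $\nu=0$, $\Lambda$ is diagonalisable with nonnegative eigenvalues, and $\log\zeta/\log\sigma$ is irrational, there is no such orbit.*

*Proof* In case (b), no product of elements of $\Gamma$ equals $1$. The weights of an orbit are therefore distinct, and its shifts provide infinitely many values of $\omega_0$. Thus, in both cases it suffices to exclude that infinitely many values occur.

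Suppose that they do. The ratios $\omega_{n+1}/\omega_n$ lie in a finite subset of $\Gamma$. By repeated use of the pigeonhole principle, there is a sequence $c_0=1,c_1,c_2,\dots$, bounded away from $0$ and $\infty$, with the following property. For every $N$, infinitely many $s>0$ admit an orbit with $\omega_n=c_ns$ for $n\le N$.

Regard $s$ as a variable, and define the matrices $P_n(s)$ and the symmetric matrices $H_n(s)$ by

$$P_n(s)=\prod_{l<n}\frac{c_ls-\Lambda}{c_{l+1}s+\nu},\qquad x^\top H_n(s)x=(c_ns+\nu/2)\|P_n(s)x\|^2-\beta(P_n(s)x).$$

Their entries are rational functions without poles in $(0,\infty)$. Consider the linear equations

$$\operatorname{tr}(H_n(s)Y)=1,\qquad n=0,\dots,N, \tag{12}$$

for a symmetric matrix $Y$. For infinitely many $s$, they have a real solution $Y=x_0x_0^\top$. Hence they are solvable over the field $\mathbb R(s)$. Otherwise, a linear combination with coefficients in $\mathbb R(s)$ would read $0=1$, and this would exclude real solutions for all but finitely many $s$.

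As $N$ grows, the solution sets form a decreasing chain of nonempty affine subspaces of a finite-dimensional space over $\mathbb R(s)$. The chain stabilises, so a single rational matrix $Y(s)$ solves (12) for all $n$.

Now, fix a large real $s$ that is not a pole of $Y$, and write $Y(s)$ as a finite sum $\sum_a\pm x^a(x^a)^\top$. With $z_n^a=(c_ns+\nu)P_n(s)x^a$, we have

$$z^a_{n+1}=\Big(I-\frac{\nu I+\Lambda}{c_ns+\nu}\Big)z_n^a,\qquad1=\sum_a\pm\frac{(c_ns+\nu/2)\|z_n^a\|^2-\beta(z_n^a)}{(c_ns+\nu)^2}. \tag{13}$$

In case (a), the matrices in the recursion are uniform strict contractions when $s$ is large. Hence $z_n^a\to0$, which contradicts the second identity in (13).

In case (b), each sequence $z_n^a$ converges when $s$ is large. Thus $1=C_1/c_n+C_2/c_n^2+o(1)$ for some constants $C_1,C_2$, and $(c_n)$ has at most two accumulation points. Along a subsequence on which $(c_n,c_{n+1},c_{n+2})$ converges, two of the three limits must coincide. This is impossible, because the ratios of these three numbers lie in a finite set that does not contain $1$. □

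*Proof of Theorem 4.1* Assume (ii). By Theorem 3.3, a given run satisfies $\omega_k\le\bar\omega$ for some $\bar\omega$. If there is $j$ with $V_{k+2j}\le(1-1/j)V_k$ for all $k$, then

$$\mu\|u^k-u^*\|\le\|F^k\|\le(\bar\omega+\nu)\sqrt{V_k/\xi}$$

decays geometrically. Otherwise, Lemma 4.3 provides a flat orbit indexed by $\mathbb Z$. We show that this forces $\epsilon_{\rm in}$ into a countable set.

The vectors $z_n=(\omega_n+\nu)x_n$ are bounded, and by (11) they are bounded away from zero. They satisfy

$$z_{n+1}=\frac{\omega_n-\Lambda}{\omega_n+\nu}\,z_n.$$

Since $\nu$ is regular, the Riesz decomposition gives $U\oplus\mathbb R=X\oplus X'$, where both subspaces are $\Lambda$-invariant and $X\subset U$ is finite-dimensional. In suitable equivalent norms, we have $\|\Lambda x\|\ge\nu''\|x\|$ on $X$ and $\|\Lambda x\|\le\nu'\|x\|$ on $X'$, with $\nu'<\nu<\nu''$.

The $X'$-component of $z_n$ contracts by the factor $(\bar\omega+\nu')/(\bar\omega+\nu)<1$ at each step. Being bounded as $n\to-\infty$, it vanishes. Hence $x_n\in X$.

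Put $\delta=(\nu''-\nu)/4$. Whenever $\omega_n\le\delta$, the norm of $z_n$ grows by at least the factor $(\nu''-\delta)/(\nu+\delta)>1$. Since $\omega_{n+1}\ge\zeta\omega_n$, a weight $\omega_n\le\zeta^N\delta$ is preceded by $N$ such steps. The two-sided bounds on $z_n$ limit $N$, and therefore $\inf_n\omega_n>0$.

By resonance, the weights of the run lie in $2\epsilon_{\rm in}\sigma^{\mathbb Z}$. This set is closed in $(0,\infty)$, so it contains $\omega_0$. Likewise, $\omega_{n+1}/\omega_n\in\Gamma$. Lemma 4.4(a), applied on $X$ with the intervals $[1/l,l]$, $l\in\mathbb N$, places $\omega_0$ in a countable set $Z_0$ that depends only on the game and on $\sigma,\zeta$. Thus (i) holds with $Z=\frac12Z_0\sigma^{\mathbb Z}$.

Conversely, assume (i). By Theorem 3.1, the pair is resonant. Suppose that the game is not strongly monotone. Then the least spectral value of $(A+A^*)/2$ is a nonpositive eigenvalue, which is not zero by regularity. Hence we can choose $u^0$ with $\langle AF(u^0),F(u^0)\rangle<0$. With $t=1/(\omega+\nu)$, formula (9) gives

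$$V(T_hu,h)-V(u,h)=-2t^2\langle AF(u),F(u)\rangle+O\big(t^3\|F(u)\|^2\big).$$

This is positive for $u$ near $u^0$ and small $h$, so the trial $c=1$ is rejected. The induction in the proof of Theorem 3.1 now applies with $\gamma=\sigma$. The run freezes for all large $\epsilon_{\rm in}$, contrary to (i). □

*Proof of Theorem 4.2* The operator $\Lambda$ is self-adjoint and positive semidefinite for the inner product $\sum_i\alpha_i^{-1}\langle u_i,v_i\rangle$. Thus $A$ is invertible, $\Lambda$ has a basis of eigenvectors that is orthonormal for this product, and $\ker\Lambda\cap\overline{\operatorname{ran}\Lambda}=\{0\}$. We take $\nu\le1$ and proceed in four steps.

*Step 1: a large weight causes freezing.* Uniformly in $u$ and $\nu$, as $h\to0$ we have

$$V(u,h)=h\|F(u)\|^2(1+O(h)),\qquad\|F(T_hu)\|=\|F(u)\|(1+O(h)).$$

As in Theorem 3.1, there is $\bar\omega$, independent of $\nu$, such that $\omega_k>\bar\omega$ and $F^k\ne0$ imply $\omega_{l+1}=\gamma\omega_l$ for all $l\ge k$. Since $\sum h_l<\infty$, the residuals then converge to a nonzero limit, and the run freezes.

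*Step 2: the weight is bounded below.* We claim that there is $\delta>0$ such that, in any run,

$$V_k>0,\quad\nu/\delta\le\omega_k\le\delta,\quad\omega_{k+1}<\omega_k\quad\Longrightarrow\quad\omega_{k+2}\ge\omega_k. \tag{14}$$

Otherwise, there are counterexamples with $\omega_k\to0$, $\nu/\omega_k\to0$ and $\omega_{k+2}<\omega_k$. Passing to a subsequence, we may assume that $\omega_{k+1}/\omega_k$ equals a fixed $c<1$. Rescale so that $V_k=1$. Then $d^k,d^{k+1},d^{k+2}$ are bounded, and we may assume that $d^k\rightharpoonup x$ and $d^{k+1}\rightharpoonup x'$.

By (10), $\Lambda d^k$ and $\Lambda d^{k+1}$ tend to zero, so $x,x'\in\ker\Lambda$. Also by (10),

$$d^k-(c+\nu/\omega_k)\,d^{k+1}=\Lambda d^k/\omega_k\in\operatorname{ran}\Lambda.$$

Hence $x-cx'\in\ker\Lambda\cap\overline{\operatorname{ran}\Lambda}$, that is, $x=cx'$. Now (9) gives $-\beta(x)=1$ and $V_{k+1}\to-\beta(x')=c^{-2}>1$. This contradicts $V_{k+1}\le V_k$ and proves (14).

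Put $m=\zeta\min\{2\epsilon_{\rm in},\delta\}$ and let $\nu\le\delta m$. We have $\omega_0\ge m$. If $F^k\ne0$ and $\omega_k\ge m>\omega_{k+1}$, then $\omega_k<\delta$ and $\omega_{k+1}\ge\zeta m$, and (14) gives $\omega_{k+2}\ge m$. Therefore, $\omega_k\ge\underline\omega:=\zeta m$ as long as $F^k\neq0$.

*Step 3: bounded weights force a rate that is independent of $\nu$.* We claim that, for some $j\ge2$, every run with $\nu<1/j$ and all weights in $[\underline\omega,\bar\omega]$ satisfies $V_{k+2j}\le(1-1/j)V_k$ for all $k$.

Otherwise, Lemma 4.3 provides a bounded flat orbit indexed by $\mathbb Z$, with $\nu=0$, weights in $[\underline\omega,\bar\omega]$, and ratios in $\Gamma$. The vectors $z_n=\omega_nx_n$ satisfy $z_{n+1}=(I-\Lambda/\omega_n)z_n$. Their component in $\ker\Lambda$ is constant. A component with eigenvalue $\lambda\in(0,\underline\omega)$ contracts by at least the factor $1-\lambda/\bar\omega$ at each step, so it vanishes by boundedness as $n\to-\infty$. The orbit therefore lies in the span of finitely many eigenvectors, contrary to Lemma 4.4(b).

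Consequently, all these runs satisfy $\|F^k\|=O(q^k)$ with $q=(1-1/j)^{1/(4j)}<1$.

*Step 4: this rate cannot be attained.* Choose $\lambda_0>0$ and $0<\nu_0\le\min\{1/j,\delta m\}$ such that

$$q_1:=\frac{\underline\omega-\lambda_0}{\underline\omega+\nu_0}>q.$$

Let $E$ be the span of the eigenvectors with eigenvalues greater than $\lambda_0$. If $u^0\notin u^*+E$, then $F^0\notin E$. Thus $F^0$ has a nonzero component along an eigenvector with eigenvalue $\lambda\in[0,\lambda_0]$.

By (10) and Step 2, this component is multiplied by $(\omega_k-\lambda)/(\omega_k+\nu)\ge q_1$ at each step. By induction, $F^k\neq0$ and $\omega_k\ge\underline\omega$ for all $k$, and $\|F^k\|\ge Cq_1^k$ with $C>0$. By Step 3, some $\omega_k$ must exceed $\bar\omega$. By Step 1, the run freezes. □

## 5 Examples

In this section, $\eta=0$. The parameters used in [5] are

$$\epsilon_{\rm in}=10,\qquad\zeta=19/20,\qquad\sigma=21/20,\qquad\xi=10^{-8},\qquad\Psi^0=10. \tag{15}$$

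The prime $19$ shows that $\log\zeta/\log\sigma$ is irrational. The first elements of $\Gamma$ are $0.95$, $0.9975$ and $\gamma=1.047375$.

Our first example is the LQ benchmark of [5, Eqs. (22), (23)]. It has $y_0=(2,1)$, an invertible input matrix for the first player, and state costs $\frac{\alpha_i}2\int_0^T|y|^2dt$ with $\alpha_1=1$ and $\alpha_2=10$.

**Corollary 5.1** *In this benchmark, let both control weights equal $\nu$, and use the parameters (15) and the zero initial guess. There is $\nu_0>0$ such that the run freezes for every $\nu\in(0,\nu_0)$.*

*Proof* Write $y=z+\mathcal Su$, where $z$ is the uncontrolled state, and put $D=\operatorname{diag}(\alpha_1I,\alpha_2I)$. Then $\Lambda=D\mathcal S^*\mathcal S$ and $F(0)=D\mathcal S^*z$. The range of $\mathcal S$ consists of the $H^1$ functions that vanish at $t=0$. It is dense in $L^2$, so $\mathcal S^*$ is injective. Since $z(0)\ne0$, it follows that $F(0)\notin\operatorname{ran}\Lambda$. On the other hand, $0\in u^*+E$ would give $F(0)=-Au^*\in\operatorname{ran}\Lambda$. Hence Theorem 4.2 applies. □

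The threshold $\nu_0$ comes from a compactness argument and is not explicit. In particular, the corollary does not contradict the agreement with the Riccati solution observed in [5] for $\nu=0.1$.

The fourth experiment of [5] has very small control weights, and is reported to take 3593 iterations, of which 1686 are successful. Its final weight is therefore about $10\cdot0.95^{1686}\cdot1.05^{1907}\approx7\cdot10^3$. This is consistent with freezing, but does not prove it, since that constrained problem is outside Theorem 4.2.

The remaining examples are explicit. Let $T=1$, $y'=(u_1,u_2)$, $y(0)=0$, and

$$J_1=\frac12\int_0^1u_1^2\,dt+\frac12\big(y_1(1)+50y_2(1)\big)^2,\qquad J_2=\frac12\int_0^1u_2^2\,dt+\frac12\big(y_2(1)-50y_1(1)\big)^2.$$

This game is strongly monotone, $\nu=1$ is regular, and $u^*=0$. The scheme preserves constant strategies. For these, $\Lambda u=(u_1+50u_2,\,u_2-50u_1)$, and (9) and (10) become

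$$V(u,h)=\frac{\omega\,\|F(u)\|^2}{(\omega+1)^2},\qquad\frac{\|F^{k+1}\|^2}{\|F^k\|^2}=\frac{(\omega_k-1)^2+2500}{(\omega_k+1)^2}. \tag{16}$$

*Failure for every initial weight.* Take $\sigma,\zeta$ from (15) and any constant $u^0\ne0$. By (16), the trial $c\,\omega_k$ passes only if $c\,((\omega_k-1)^2+2500)\le(c\,\omega_k+1)^2$. For $c<1$, the Cauchy-Schwarz inequality gives

$$(c\,\omega_k+1)^2\le\big((\omega_k-1)^2+2500\big)\Big(c^2+\frac4{2500}\Big).$$

So passing requires $c(1-c)\le0.0016$, which fails for both $c=0.95$ and $c=0.9975$. Hence $\omega_{k+1}\ge\gamma\omega_k$ for all $k$, and (16) shows that $F^k$ has a nonzero limit. This holds for all $\epsilon_{\rm in}$, $\xi$ and $\Psi^0$. By Theorem 4.1, changing $\zeta$ from $0.95$ to $1/1.05\approx0.952$ gives convergence from every initial guess, for all but countably many $\epsilon_{\rm in}$.

*An exceptional initial weight.* Take $\sigma=1.05$, $\zeta=1/\sigma$, $\epsilon_{\rm in}=625/2$, $\xi\le625$, a constant $u^0\ne0$, and $\Psi^0$ large. For $\omega_k=625$, the second quotient in (16) equals $1$. The trial $\zeta\omega_k$ is rejected and the trial $\omega_k$ is accepted, so $\|F^k\|$ is constant. Thus the set $Z$ in Theorem 4.1 cannot be omitted.

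*Cycling under constraints.* Impose $|u_i|\le\frac14$ and take $u^0=(\frac14,\frac14)$. For $\omega\le25$, the update is the projection of

$$\frac1{4(\omega+1)}\,(\omega-51,\ \omega+49)$$

onto the square, which is $(-\frac14,\frac14)$. It has $\tau=\frac14$ and $V=(51^2-49^2)/32=25/4$. The rotation $(u_1,u_2)\mapsto(-u_2,u_1)$ exchanges the two players and preserves the game.

Hence, with $\epsilon_{\rm in},\xi,\Psi^0$ as in (15) and any $\sigma,\zeta$, every trial is accepted. The iterates cycle through the four corners with $\psi(u^{k+1},u^k)=-25/4$. The limit $\psi(u^{k+1},u^k)\to0$, stated in [5, Section 3], therefore does not follow from the acceptance test, and Theorem 3.3(b) is false for $\eta=0$.

## 6 Conclusion

The convergence of the SQH scheme for differential Nash games was shown to depend on an arithmetic relation between its two adaptation factors. For unconstrained LQ games with a regular common control weight, resonance together with strong monotonicity characterises global convergence, up to countably many initial weights. With the published factors, the scheme fails on its own benchmark when the common control weight is small enough. Choosing $\zeta=1/\sigma$ and any $\eta>0$ gives linear convergence in all strongly monotone games that satisfy (A), at no extra cost per trial.

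An explicit value of $\nu_0$ remains open, as do extensions of Section 4 to unequal control weights and of Theorem 4.2 to non-resonant pairs with rational $\log\zeta/\log\sigma$.
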